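# The rate of policy iteration with scenario selection for basket and spread options

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G40, 91G60, 35R35.

*Key words and phrases.* American options, optimal stopping, policy improvement, scenario selection, rate of convergence.

## Abstract

The policy iteration of Kolodko & Schoenmakers [8], enhanced by scenario selection in Bender, Kolodko & Schoenmakers [1], is known to terminate after $k$ steps for an option with $k$ exercise periods. We prove that it converges geometrically, uniformly in $k$, for Black–Scholes basket and spread options with equidistant exercise dates whose long legs have higher yields than their short legs. This class contains both examples of [1]. The contraction factor depends only on bounds for the coefficients, including a lower bound for the volatility of the basket, and not otherwise on the number of assets.

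For a nonsingular covariance matrix and the iteration started from the still-alive Europeans, we also find the exact rate. Unless the American option should be exercised immediately, the error after $m$ steps is $\varrho^{\,m+o(m)}$ up to a term of order $1/k$. Here $\varrho\approx0.5619$ is an explicit constant which depends on no parameter of the model. We further bound the number of inner simulations left by scenario selection and prove stability under one-sided errors, uniformly in $k$.

## 1 Introduction

The policy iteration of [8] and Bender & Schoenmakers [2] compares the cashflow with the value of restarting the current policy at each future date. In [1] the comparison is restricted to an adapted random set of dates, which saves most of the inner simulations. Every step adds one level of nested conditional expectations. The usefulness of the method therefore depends on how much of the remaining error one step removes, and on whether this fraction deteriorates as the exercise dates become dense.

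The experiments in [1] on basket options are very favourable, but the theorems there give only monotonicity and termination after $k$ steps. Chen & Goldberg [6] point out the lack of guarantees for few iterations of this and related methods. They construct a dual expansion with error $O(1/m)$ after $m$ levels for arbitrary bounded cashflows. Wang & Zhou [13] obtain the rate $1/m$, which is sharp for their scheme, for a policy iteration with linearly increasing stopping intensities in general diffusion models. Factorial rates are known for regularized problems with a fixed regularization parameter, see Chee, Frikha & Li [5], but there the limit is not the option price. For Howard's iteration applied to a finite difference scheme for the put, Reisinger & Witte [11] show that the number of steps can be proportional to the size of the grid.

In this paper we determine the rate of the unmodified algorithm for a class of options which includes those tested in [1]. These are Black–Scholes basket and spread options in which each long leg has a higher yield than each short leg.

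Theorem 4.1 shows that the error decays geometrically, for every starting policy and every a-priori set, with constants independent of $k$. They are also independent of the number of assets, as long as the bounds (A1)–(A3) below are kept. Theorem 4.5 identifies the exact ratio for nonsingular models and the standard starting policy. It is a universal number $\varrho\approx0.5619$. Thus, for accuracies well above $1/k$, each further decimal digit asymptotically costs about four iterations, whatever the dimension, the volatilities or the strike. These results count iterations and inner simulations. We do not estimate the total Monte Carlo cost.

The idea is as follows. A policy can exercise wrongly only where the option's value exceeds the cashflow by at most the current error $\delta$. From such a state, the true exercise region is reached within a time of order $\delta$ with probability bounded below, and there the policy makes no error. Looking ahead by a time of order $\delta$ therefore gains a fixed fraction of $\delta$. To find the exact fraction we magnify the exercise boundary.

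The convexity and monotonicity properties of exercise regions that we use go back to Broadie & Detemple [3] and Villeneuve [12]. The magnification argument and the classification of its limits follow Caffarelli [4]. See Laurence & Salsa [9] for smoothness of the boundary for options on several assets. We need estimates which hold close to maturity, and we prove these directly.

Section 2 recalls the algorithm. Section 3 gives a model-free criterion for geometric convergence, with its consequences for implementation and stability. Section 4 verifies the criterion for baskets and spreads and determines the exact rate. The analysis of the exercise boundary is in the Appendix.

## 2 Optimal stopping and policy iteration

Let $(Z(i):0\le i\le k)$ be a nonnegative integrable process adapted to $(\mathcal F_i)$, and write $E_i$ for $E[\,\cdot\,|\mathcal F_i]$. Let $Y^*$ be its Snell envelope, and put
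$$G(i)=Y^*(i)-Z(i),\qquad \tau^*(i)=\min\{j\ge i:G(j)=0\}.$$
Then $Y^*$ is a supermartingale, and $Y^*(i)=E_iY^*(i+1)$ on $\{G(i)>0\}$.

By an *a-priori set* we mean an adapted random set $A\subset\{0,\dots,k\}$ which contains every $i$ with $G(i)=0$. This is the notion of [1] for the family $\tau^*$. The main example is $\{i:Z(i)\ge L(i)\}$ for an adapted lower bound $L\le Y^*$.

Let $\tau_0$ be any family of stopping times with $i\le\tau_0(i)\le k$. The iteration of [1] is
$$Y_m(i)=E_iZ(\tau_m(i)),\qquad D_{m+1}=\Big\{j\in A:\ Z(j)\ge\max_{l>j}E_jY_m(l)\Big\},\tag{1}$$
with $\tau_{m+1}(i)=\min\{j\ge i:j\in D_{m+1}\}$ and $\max\emptyset=-\infty$.

Since $Y_m\le Y^*$, each $D_{m+1}$ is again an a-priori set. Hence $\tau_m\le\tau^*$ for $m\ge1$, and optional sampling gives
$$Y^*(i)-Y_m(i)=E_i\,G(\tau_m(i)),\qquad m\ge1.\tag{2}$$

We shall use one result from [1, Theorem 3.2]: if $A=\{0,\dots,k\}$ and $\tau_0(i)=i$, then $Y_m\ge Z$ for all $m$. In this case $\tau_1$ exercises when the cashflow dominates all still-alive Europeans. We call this the *standard iteration*. Since $D_m\subset D_1$, scenario selection by a lower bound for the maximum of those Europeans does not change it.

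## 3 Geometric convergence

### 3.1 A contraction criterion

Suppose there are a positive supermartingale $N$ and constants $\alpha>0$ and $0<p\le1$ with the following properties.

**(C1)** For $i<k$, we have $E_iZ(k)>0$ and $Z(i)-E_iZ(i+1)\le\alpha N(i)$.

**(C2)** For $j\ge1$ and $i+j<k$, on the event $\{Z(i)>0,\ G(i)\le2j\alpha N(i)\}$,
$$E_i\big[(N(i+j)\wedge N(i))\,\mathbf 1_{\{G(i+j)=0\}}\big]\ge pN(i).$$

The first condition bounds the cost of waiting one period. The second says that if $G$ is no larger than twice this bound for $j$ periods, then exercise is optimal $j$ periods later with substantial probability.

**Theorem 3.1.** *Assume (C1) and (C2), and put $\theta=1-p/2$. For every a-priori set, every $\tau_0$ and every $m\ge1$,*
$$G(i)\le\alpha(k-i)\theta^{m-1}N(i)\quad\text{on }\{i\in D_m\},$$
$$0\le Y^*(i)-Y_m(i)\le\alpha(k-i)\theta^{m-1}N(i).$$

*Proof.* By (C1),
$$Y^*(i)-E_iY^*(i+1)\le\alpha N(i)\mathbf 1_{\{G(i)=0\}}.\tag{3}$$
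On $\{i\in D_1\}$ we have $Z(i)\ge E_iZ(k)$, so (3) gives $G(i)\le\alpha(k-i)N(i)$. In view of (2), it suffices to prove the following for $m\ge1$, with all dates restricted to $\{i_0,\dots,k\}$ for an arbitrary $i_0$:
$$G\le\delta N\text{ on }D_m\quad\Longrightarrow\quad G\le\theta\delta N\text{ on }D_{m+1}.\tag{4}$$

The hypothesis and (2) give $Y^*-Y_m\le\delta N\mathbf 1_{\{G>0\}}$. We work on the event $\{i\in D_{m+1},\ G(i)>0\}$. There $i<k$ and $Z(i)\ge E_iZ(k)>0$. Put
$$\pi_j=E_i\big[N(i+j)\mathbf 1_{\{G(i+j)=0\}}\big]/N(i)\in[0,1].$$
For $1\le j\le k-i$, the exercise criterion gives
$$G(i)\le Y^*(i)-E_iY^*(i+j)+E_i(Y^*-Y_m)(i+j).$$
Hence, by (3),
$$\frac{G(i)}{N(i)}\le\alpha\sum_{l=1}^{j-1}\pi_l+\delta(1-\pi_j),\tag{5}$$
and the last term may be omitted if $i+j=k$.

Taking $j=1$ gives $G(i)\le\delta N(i)$. Let $J=\lceil\delta/(2\alpha)\rceil$, so that $\alpha(J-1)\le\delta/2$.

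If $i+J\ge k$, take $j=k-i$ to obtain $G(i)/N(i)\le\delta/2\le\theta\delta$. Otherwise (C2) gives $\pi_J\ge p$. Choose $j\le J$ for which $\pi_j$ is largest. Then the right side of (5) is at most
$$\tfrac12\delta\pi_j+\delta(1-\pi_j)\le\theta\delta.\qquad\square$$

### 3.2 On the implementation

In the implementation of [1], an inner simulation is started at each date of $A$ until the improved policy exercises. This happens no later than $\tau^*(0)$. The next result relates the number of these simulations to the quality of the pre-information.

**Proposition 3.2.** *Assume (C1) and (C2). Let $A$ be an a-priori set such that $Z>0$ and $G\le\delta N$ on $A\setminus\{k\}$. Then*
$$E\,\#\{i\in A:i\le\tau^*(0)\}\le\frac1p\Big(2+\frac\delta{2\alpha}\Big).$$

*Proof.* Let $J=\max\{1,\lceil\delta/(2\alpha)\rceil\}$. Cover $A$ successively by blocks $\{i,\dots,i+J\}$, each starting at the first uncovered element of $A$. By (C2), conditionally on the past at its start, each block contains a zero of $G$ with probability at least $p$. This is trivial if it contains $k$. So the expected number of blocks starting no later than $\tau^*(0)$ is at most $1/p$. $\square$

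The proposition applies to $A=\{k\}\cup\{i:Z(i)\ge L(i),\ Z(i)>0\}$ whenever $Y^*-\delta N\le L\le Y^*$. It also applies to $A=D_m$. If $D_m$ is used as the a-priori set for the next step, simulations of the highest nesting order are needed on average at no more than $(2+k\theta^{m-1})/p$ dates.

### 3.3 Stability

The following is a quantitative counterpart of [1, Theorem 3.7].

**Theorem 3.3.** *Assume (C1) and (C2). Replace the criterion in (1) by*
$$Z(j)\ge\max_{l>j}E_jY_m(l)-\epsilon_m(j),$$
*where $\epsilon_m$ is adapted and $0\le\epsilon_m\le\epsilon N\mathbf 1_{\{Z>0\}}$. Then, for all $m\ge1$,*
$$0\le Y^*(i)-Y_m(i)\le\big(\alpha(k-i)\theta^{m-1}+4\epsilon/p\big)N(i).$$

*Proof.* The sets $D_m$ are still a-priori sets, so (2) holds, and $Z>0$ on $D_m\setminus\{k\}$. The initial bound for $G/N$ and the right side of (5) each increase by $\epsilon$. Repeating the proof of (4) with $J=\lceil(\delta+\epsilon)/(2\alpha)\rceil$ gives
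$$G/N\le\theta(\delta+\epsilon)+\epsilon\le\theta\delta+2\epsilon\quad\text{on }D_{m+1}.$$
The claim follows because $2\epsilon/(1-\theta)=4\epsilon/p$. $\square$

*Remark 3.1.* The sign of the perturbation matters. If $Y_m\ge Z$, overestimating the maximum in (1) by more than $\alpha N$ prevents all early exercise, by (C1). Below, $\alpha$ is of order $1/k$. An estimate with a two-sided error should therefore be lowered by its error bound.

## 4 Basket and spread options

### 4.1 Uniform convergence

Let $W$ be a multidimensional standard Brownian motion. The discounted signed values of the legs of the option are
$$X_a(t)=X_a(0)\exp\big(\sigma_a\cdot W(t)-(q_a+\tfrac12|\sigma_a|^2)t\big),\qquad a=0,\dots,d.$$
The *long* legs $a\in\mathcal L$ have $X_a(0)>0$, and the remaining *short* legs $a\in\mathcal S$ have $X_a(0)<0$. Both sets are nonempty. The strike is a leg with $\sigma_a=0$ whose yield $q_a$ is the interest rate $r$.

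Write $\ell(x)=\sum_ax_a$ and $\|x\|=\sum_a|x_a|$. With $\Delta=T/k$, put
$$Z(i)=\ell(X(i\Delta))^+,\qquad N(i)=\|X(i\Delta)\|.$$
We assume that for some $\Lambda\ge1$:

**(A1)** $T\le\Lambda$, and $|\sigma_a|\le\Lambda$, $0\le q_a\le\Lambda$ for all $a$.

**(A2)** $q_a-q_b\ge1/\Lambda$ for $a\in\mathcal L$, $b\in\mathcal S$.

**(A3)** There is a vector $\zeta$ with $|\zeta|\le\Lambda$ and $(\sigma_a-\sigma_b)\cdot\zeta\ge1$ for $a\in\mathcal L$, $b\in\mathcal S$.

Condition (A2) covers basket-puts with dividend rates below $r$ and basket-calls with dividend rates above $r$. The examples of [1] have $r=0.05$ and dividend rates $0$ and $0.1$, respectively.

For a basket option, (A3) says that every portfolio of the stocks with nonnegative weights has volatility at least $1/\Lambda$. It holds uniformly in $d$ if volatilities and correlations are bounded below by positive constants. For independent stocks it requires $\Lambda$ of order $\sqrt d$.

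**Theorem 4.1.** *Under (A1)–(A3), conditions (C1) and (C2) hold with $\alpha=\Lambda\Delta$ and a constant $p>0$ depending only on $\Lambda$. In particular, there is $\theta=\theta(\Lambda)<1$ such that*
$$0\le Y^*(0)-Y_m(0)\le\Lambda T\,\|X(0)\|\,\theta^{m-1}$$
*for all $m,k,d\ge1$, all a-priori sets and all starting families.*

In this subsection $c$ and $C$ denote positive constants depending only on $\Lambda$. Let $O$ be the open orthant containing $X(0)$, and let $x^+$ be the coordinatewise positive part of $x$. Put $f(x)=\sum_aq_ax_a$. Then $\ell(X(t))+\int_0^tf(X)$ is a martingale, $|f(x)|\le\Lambda\|x\|$, and by (A2)
$$f(x)\ge\|x\|/(2\Lambda)\qquad\text{if }x\in O,\ \ell(x)\ge0.\tag{6}$$
Let $E^x$ refer to the process started at $x$. Summation over the legs and Jensen's inequality give, for $x\in O$ and $h\le\Lambda$,
$$E^x\sup_{t\le h}\|X(t)-x\|\le C\sqrt h\,\|x\|,\qquad E^x\|X(h)^+\|^{-1}\le C\|x^+\|^{-1}.\tag{7}$$

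We use the continuously exercisable option as an auxiliary object. For every $x\in\mathbb R^{d+1}$, regardless of signs, put
$$v(s,x)=\sup_{\tau\le s}E^x\ell(X(\tau))^+,\qquad u(s,x)=v(s,x)-\ell(x)\ge0.$$
The function $u$ is continuous, nondecreasing in $s$, and convex and positively homogeneous in $x$. By standard optimal stopping theory [10], $v(s-t,X(t))$ is a supermartingale, and a martingale until $v=\ell^+$. For $s>0$ and $x\in O$, (A3) implies $E^x\ell(X(s))^+>0$. Thus, on $O$,
$$u(s-t,X(t))-\int_0^tf(X)\quad\text{is a supermartingale, and a martingale until }u=0.\tag{8}$$

By Jensen's inequality, delaying exercise from $\tau$ by an $\mathcal F_\tau$-measurable time of at most $h$ costs at most $\Lambda h\|x\|$ in expectation. This proves (C1), and also
$$0\le v(T-i\Delta,X(i\Delta))-Y^*(i)\le\alpha N(i).\tag{9}$$

**Lemma 4.2.** *The function $u$ is nonincreasing in each coordinate of $x$. There is $c_0=c_0(\Lambda)\in(0,1)$ such that, if $y\ge0$ is supported on $\mathcal L$ and $\|z\|\le c_0\|y\|$, then*
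$$u(s,y+z)=0\quad\text{and}\quad u(s,x+y+z)\le u(s,x)\quad\text{for all }s,x.$$

*Proof.* Since $u(s,\cdot)$ is sublinear, its zero set is a convex cone, and adding an element of that cone cannot increase $u$. The cone contains the unit vectors $e_a$, because $q_a\ge0$.

Let $a\in\mathcal L$, $b\ne a$ and $\gamma=1/(5\Lambda^3)$. The process $X_a^{1+\gamma}|X_b|^{-\gamma}$ is a supermartingale, since its growth rate is
$$-(1+\gamma)q_a+\gamma q_b+\tfrac12\gamma(1+\gamma)|\sigma_a-\sigma_b|^2\le-1/\Lambda+5\gamma\Lambda^2=0.$$
As for the perpetual exchange option, a suitable multiple of this process dominates $(X_a-|X_b|)^+$, with equality when $|X_b|/X_a=c_0:=\gamma/(1+\gamma)$. Hence $u(s,e_a-c_0e_b)=0$.

The cone therefore contains $e_a\pm c_0e_b$ for all $a\in\mathcal L$ and all $b$. The vector $y+z$ is a nonnegative combination of these. $\square$

**Lemma 4.3.** *If $x\in O$, $\ell(x)\ge0$ and $\|x\|=1$, then $u(s,x+\gamma x^+)=0$ for all $\gamma\ge C\sqrt{u(s,x)}$.*

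*Proof.* Suppose that $u(s,x+\gamma x^+)>0$, and first let $0<\gamma\le1$. Let $B$ be the closed $\|\cdot\|$-ball of radius $c_0\gamma/4$ about $x+\frac\gamma2x^+$. Since $\|x^+\|\ge1/2$, Lemma 4.2 gives
$$0<u(s,x+\gamma x^+)\le u(s,z)\le u(s,x),\qquad z\in B.$$
Also $\ell>0$ on $B$, and $f\ge1/(4\Lambda)$ on $B\cap O$.

By continuity, $u(s-h,\cdot)>0$ on $B$ for some $h>0$. Let $\vartheta$ be the exit time from $B$. By (8) and monotonicity in $s$,
$$u(s,z)+E^z\int_0^{h\wedge\vartheta}f(X)\le E^zu(s,X(h\wedge\vartheta)),\qquad z\in B\cap O.$$
Iterating with the Markov property gives $E^z\vartheta\le4\Lambda u(s,x)$. For $z$ the centre of $B$, (7) gives $E^z\vartheta\ge c\gamma^2$. Hence $\gamma^2\le Cu(s,x)$.

If $\gamma>1$, the case $\gamma=1$ gives $u(s,x)\ge c$, while $\gamma<2/c_0$ by Lemma 4.2. The same bound follows, and enlarging $C$ proves the lemma. $\square$

**Lemma 4.4.** *There is $p=p(\Lambda)>0$ such that, if $x\in O$, $\ell(x)\ge0$, $\|x\|=1$, $0<h\le T$ and $u(s,x)\le3\Lambda h$, then*
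$$E^x\big[\|X(h)\|\wedge1;\ u(s,X(h))=0\big]\ge p.$$

*Proof.* Let $H=\{u(s,X(h))=0\}$. By Lemma 4.3, $u(s,x+\gamma x^+)=0$ for $\gamma=C\sqrt h$.

Let $Q$ be the measure under which $W$ has drift $\mu\zeta/\sqrt h$ on $[0,h]$. Then $X_a(h)=\tilde X_ae^{\mu\sqrt h\,\sigma_a\cdot\zeta}$, where $\tilde X$ has under $Q$ the law that $X(h)$ has under $P$. With $\chi=\max_{b\in\mathcal S}\sigma_b\cdot\zeta$, (A3) gives the coordinatewise inequality
$$e^{-\mu\sqrt h\chi}X(h)\ge\tilde X+\mu\sqrt h\,\tilde X^+=(x+\gamma x^+)+\mu\sqrt h\,\tilde X^++z,$$
where $z=\tilde X-x-\gamma x^+$.

By (7), with $Q$-probability at least $1/2$ we have $\|z\|\le C\sqrt h$ and $\|\tilde X^+\|\ge c$. These constants do not depend on $\mu$. For $\mu=\mu(\Lambda)$ large enough, Lemma 4.2 therefore gives $Q(H)\ge1/2$. By the Cauchy–Schwarz inequality,
$$Q(H)^2\le e^{\mu^2\Lambda^2}P(H),\qquad P(H)^2\le E^x[\|X(h)\|\wedge1;H]\;E^x[1+\|X(h)\|^{-1}].$$
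Now use (7) again. $\square$

*Proof of Theorem 4.1.* Only (C2) remains. Put $s=T-i\Delta$ and $h=j\Delta$. On the event in (C2), (9) gives $u(s,X(i\Delta))\le3\Lambda hN(i)$. Moreover, $u(s,X((i+j)\Delta))=0$ implies $G(i+j)=0$, by monotonicity in $s$ and (9). Lemma 4.4 and homogeneity complete the proof. $\square$

### 4.2 The exact rate

Let $B$ be a one-dimensional Brownian motion, and put $I_n(z)=E[((B(1)-z)^+)^n]$. Define
$$\xi_*=1-\max_{z>0}\frac{2zI_1(z)}{1-I_2(z)},\qquad\varrho=\xi_*^2.\tag{10}$$
Numerically, the maximum is attained near $z=0.484$, and $\xi_*\approx0.7496$, $\varrho\approx0.5619$.

The constant enters through the function
$$F(\xi,h)=E\Big[\big(((\xi+B(h))^+)^2-1\big)^+\Big],\qquad h>0.$$
For $\xi<1$ and $z=(1-\xi)/\sqrt h$, we have $F(\xi,h)=2\sqrt hI_1(z)+hI_2(z)$. Also $F$ is strictly increasing in $\xi$. Consequently
$$\xi<\xi_*\ \Rightarrow\ F(\xi,h)<h\text{ for all }h,\qquad\xi>\xi_*\ \Rightarrow\ F(\xi,h)>h\text{ for some }h.\tag{11}$$

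We now assume that the model is nonsingular:

**(A4)** $W$ is $d$-dimensional, and $\sigma_1-\sigma_0,\dots,\sigma_d-\sigma_0$ are linearly independent.

**Theorem 4.5.** *Assume (A1)–(A4) and $v(T,X(0))>Z(0)$. Let $0<\varrho_1<\varrho<\varrho_2<1$. There are constants $c,C>0$, depending on the model and on $\varrho_1,\varrho_2$, such that the standard iteration satisfies*
$$c\,\varrho_1^{\,m}-\frac Ck\ \le\ Y^*(0)-Y_m(0)\ \le\ C\varrho_2^{\,m}+\frac Ck\qquad\text{for all }m,k\ge1.$$
*In particular, as $\epsilon\to0$ and $k\epsilon\to\infty$, the number of iterations needed for accuracy $\epsilon$ is*
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\varrho)}.$$

From here on constants may depend on the model, but not on $k$ or $m$.

By (A4), there is $\psi\in\mathbb R^d$ such that $q_a+\frac12|\sigma_a+\psi|^2$ has the same value $\lambda>0$ for all $a$. Taking $\exp(-\psi\cdot W(t)-|\psi|^2t/2)$ as numeraire replaces $\sigma_a$ by $\sigma_a+\psi$. It changes neither the policies nor their values at time $0$. After enlarging $\Lambda$, we may thus assume that
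$$X(t)=e^{-\lambda t}\,X(0)\circ W(t),\qquad\text{where }x\circ w=(x_ae^{\sigma_a\cdot w})_a.$$

The next proposition describes $u$ near the exercise boundary. It is proved in the Appendix.

**Proposition 4.6.** *Assume (A1)–(A4) and fix $\eta>0$. Let $s_n\in(0,T]$, $x_n\in O$ and $\delta_n>0$ satisfy*
$$\|x_n\|=1,\qquad\delta_n/s_n^{1+\eta}\to0,\qquad u(s_n,x_n)\le2\delta_n.$$
*Then $\ell(x_n)>0$ for large $n$. Put $\kappa_n=\delta_n/f(x_n)$ and*
$$U_n(h,w)=\delta_n^{-1}e^{-\lambda\kappa_nh}\,u\big(s_n-\kappa_nh,\ x_n\circ\sqrt{\kappa_n}\,w\big).$$
*Along a subsequence, locally uniformly on $[0,\infty)\times\mathbb R^d$,*
$$U_n(h,w)\to U(w)=((\xi+\nu\cdot w)^+)^2$$
*for some unit vector $\nu$ and some $\xi\in[-\infty,\infty)$. On each bounded set of $w$, eventually $\ell(x_n\circ\sqrt{\kappa_n}w)>0$. Finally,*
$$\limsup_n E\,U_n(0,W(R))<\infty\qquad\text{for every }R>0.\tag{12}$$

By Brownian scaling, $U_n(h,W(h))$ represents the process $u(s_n-t,X(t))/\delta_n$ started from $x_n$, at time $t=\kappa_nh$. Since $U_n(h,\cdot)\le U_n(0,\cdot)$, (12) makes the contribution of large $|W(h)|$ to its expectation uniformly small for bounded $h$. Also, by (6), uniformly for bounded $h$,
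$$\delta_n^{-1}E^{x_n}\int_0^{\kappa_nh}f(X)=(1+o(1))\,h.\tag{13}$$

*Proof of Theorem 4.5.* The standard iteration is Markovian and homogeneous. We regard $G$ as a function, and $D_m$ as a set, of pairs $(s,x)$, where $s\in\{0,\Delta,\dots,T\}$ is the time to maturity and $x\in O$. The set $D_0$ contains all pairs.

Write $Y_m=\ell(x)+u_m(s,x)$. As $Z\le Y_m\le v$, we have $0\le u_m\le u$. For $s>0$ and $\ell(x)>0$, criterion (1) says that $(s,x)\in D_{m+1}$ if and only if
$$E^xu_m(s-t,X(t))\le E^x\int_0^tf(X)\qquad\text{for all }t\in\{\Delta,\dots,s\}.\tag{14}$$
No pair with $s>0$ and $\ell(x)\le0$ belongs to $D_{m+1}$.

**Step 1: one step of the upper bound.** For $m\ge1$ put
$$\delta_m(s)=\sup\{G(s',x)/\|x\|:(s',x)\in D_m,\ s'\le s\}.$$
By Theorems 3.1 and 4.1 and by (4), $\delta_m(s)\le\Lambda s\theta^{m-1}$ and $\delta_{m+1}(s)\le\delta_m(s)$.

Fix $\eta>0$ and $\varrho'\in(\varrho,1)$. We claim that there is $c_1>0$ such that
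$$\delta_m(s)\le\delta,\quad\Delta/c_1\le\delta\le c_1s^{1+\eta},\quad(s,x)\in D_{m+1}\quad\Longrightarrow\quad G(s,x)\le\varrho'\delta\|x\|.\tag{15}$$

Otherwise there are counterexamples $(s_n,x_n,\delta_n,\Delta_n,m_n)$ with $\|x_n\|=1$, $\Delta_n/\delta_n\to0$ and $\delta_n/s_n^{1+\eta}\to0$. They satisfy $\varrho'\delta_n<G(s_n,x_n)\le\delta_n$. By (9), Proposition 4.6 applies and $U(0)\ge\varrho'$. Thus $\xi>\xi_*$.

Choose $h$ with $F(\xi,h)>h$, and multiples $t_n$ of $\Delta_n$ with $t_n/\kappa_n\to h$. By (2) and (9),
$$u_{m_n}(s',x)\ge\big(u(s',x)-(\delta_n+\Lambda\Delta_n)\|x\|\big)^+\qquad\text{for }s'\le s_n.$$
Divide (14), with $t=t_n$, by $\delta_n$. Fatou's lemma and (13) give $F(\xi,h)\le h$, a contradiction.

**Step 2: the upper bound.** Given an integer $n$, let $j\ge1$ be minimal with $\Lambda\theta^{j-1}\le c_1\varrho^{\eta n}$. We show by induction on $l\ge0$ that
$$\delta_{j+l}(s)\le b_l(s):=\max\big\{c_1\varrho^{\eta n}(\varrho')^ls,\ c_1\varrho^{(1+\eta)n},\ \Delta/c_1\big\}.$$
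For $l=0$ this follows from the choice of $j$.

Let $(s',x)\in D_{j+l+1}$ with $s'\le s$. Then $G(s',x)/\|x\|\le b_l(s')$. If the maximum defining $b_l(s')$ is attained by one of its last two terms, then $b_l(s')\le b_{l+1}(s)$. Otherwise $s'\ge\varrho^n$, so $\Delta/c_1\le b_l(s')\le c_1(s')^{1+\eta}$. Then (15) gives $G(s',x)/\|x\|\le\varrho'b_l(s')\le b_{l+1}(s)$. This completes the induction.

It follows that $\delta_{j+n}(T)\le C((\varrho')^n+\Delta)$, where $j/n\to\eta\log\varrho/\log\theta$. Taking $\varrho'$ close to $\varrho$ and $\eta$ small, and using (2), proves the upper bound.

**Step 3: one step of the lower bound.** For a constant $c_2>0$, consider the statement

> $H(m,\epsilon)$: every pair $(s,x)$ with $\epsilon s^2\ge\Delta/c_2$ and $u(s,x)\le\epsilon s^2\|x\|$ belongs to $D_m$.

We claim that, for all sufficiently small $c_2$ and all $0<\epsilon\le c_2$, $H(m,\epsilon)$ implies $H(m+1,\varrho_1\epsilon)$.

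Otherwise take counterexamples with $c_2\to0$ and $\|x_n\|=1$, and put $\delta_n=\epsilon_ns_n^2$. Then $\Delta_n/\delta_n\to0$ and $u(s_n,x_n)\le\varrho_1\delta_n$. Proposition 4.6 applies with $\eta=1$ and gives $\xi<\xi_*$.

At rescaled times $h$ in a bounded set we eventually have $\epsilon_n(s_n-\kappa_nh)^2\ge\varrho_1\delta_n\ge\Delta_n/c_2$. So $H(m_n,\epsilon_n)$ has the following consequence.

> $(*)$ In any compact subset of $\{(h,w):U(w)<1\}$, for large $n$, all points at exercise dates belong to $D_{m_n}$, and $u_{m_n}=0$ there.

By assumption, (14) fails at $(s_n,x_n)$ for some $t=\kappa_nh_n$. Passing to a subsequence, there are three cases.

*Case $h_n\to\infty$.* Since $u_{m_n}\le u$, the supermartingale property (8) shows that, for each fixed $R$ and large $n$,
$$E\,U_n(R,W(R))>\delta_n^{-1}E^{x_n}\int_0^{\kappa_nR}f(X).$$
Thus $E\,U(W(R))\ge R$. This is false for large $R$, since $\limsup_{R\to\infty}E\,U(W(R))/R\le1/2$.

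*Case $h_n\to0$.* As $U(0)<1$, $(*)$ applies on a ball $|w|\le r_0$. Let $\varphi_h$ be the density of $W(h)$. The left side of (14), divided by $\delta_n$, is at most
$$E\,U_n(0,W(1))\ \sup_{|w|\ge r_0}\frac{\varphi_{h_n}(w)}{\varphi_1(w)}=o(h_n).$$
By (13), inequality (14) holds for large $n$, a contradiction.

*Case $h_n\to h\in(0,\infty)$.* Fix $w$ with $U(w)>1$, and start the policy $\tau_{m_n}$ at the rescaled point $(h_n,w)$. Since $v$ is a supermartingale along $X$, the value of $u-u_{m_n}$ there is at least the expectation of $v-\ell^+$ at the exercise time.

For each $\gamma\in(0,1)$, the process $U(w+W)$ reaches the level $\gamma$ in finite time almost surely. The rescaled mesh tends to zero. By $(*)$, for large $n$ the policy exercises no later than the first exercise date after this hitting time. By locally uniform convergence, the lower limit of $(v-\ell^+)/\delta_n$ at exercise is at least $\gamma$.

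Fatou's lemma and $\gamma\uparrow1$ show that the upper limit of $u_{m_n}/\delta_n$ at $(h_n,w)$ is at most $U(w)-1$. If $U(w)<1$, it is zero by $(*)$. The set $\{U=1\}$ is Lebesgue null. Hence the failure of (14), together with (12) and (13), gives $h\le F(\xi,h)$, where $F(-\infty,h)=0$. This contradicts (11), and the claim is proved.

**Step 4: the lower bound.** Since $H(0,c_2)$ is trivial, $H(m,\epsilon)$ holds with $\epsilon=c_2\varrho_1^m$. We may assume that $\Delta/\epsilon$ is smaller than any prescribed constant, because otherwise the asserted lower bound is negative for large $C$. Take $c_2$ so small that
$$V(t)=\frac{u(T-t,X(t))}{\epsilon(T-t)^2\|X(t)\|}$$
satisfies $V(0)>1$. Let $\vartheta$ be the first time at which $V=1/2$, and let $\vartheta'$ be the first exercise date at or after $\vartheta$.

By Lemma 4.2 and (A3), for some $c_3>0$ the event
$$\Omega_0=\Big\{u(T/2,X(T/2))=0,\ \min_{t\le T}\|X(t)\|\ge c_3\Big\}$$
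has probability $p_0>0$. It does not depend on $\epsilon$ or $k$, and $\vartheta\le T/2$ on it.

Apply Proposition 4.6 at time $\vartheta$, with $\delta=\epsilon(T-\vartheta)^2$. Since that proposition concerns arbitrary sequences, it shows that
$$P\big(V(\vartheta')\in[1/4,1]\,\big|\,\mathcal F_\vartheta\big)\to1$$
uniformly on $\{\vartheta\le T/2\}$, as $\epsilon\to0$ and $\Delta/\epsilon\to0$. So, for small $c_2$ and $\Delta/\epsilon$, the event $\Omega_0\cap\{V(\vartheta')\in[1/4,1]\}$ has probability at least $p_0/2$.

On this event $H(m,\epsilon)$ forces $\tau_m$ to exercise by time $\vartheta'\le3T/4$, hence at a time with $V\ge1/4$. For $m\ge1$ we have $\ell>0$ at that time, so (9) gives
$$G(\tau_m(0))\ge(\epsilon T^2/64-\Lambda\Delta)\,N(\tau_m(0))\ge c_3\epsilon T^2/128.$$
Since $G\ge0$, (2) yields $Y^*(0)-Y_m(0)\ge c\varrho_1^m$. $\square$

## A Proof of Proposition 4.6

Let
$$\Gamma=\{w:(\sigma_a-\sigma_b)\cdot w>0\text{ for all }a\in\mathcal L,\ b\in\mathcal S\}.$$
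This is an open convex cone containing $\zeta$. Homogeneity and coordinatewise monotonicity give
$$u(s,x\circ w)\le e^{\Lambda|w|}u(s,x),\qquad x\in O,\ w\in\Gamma.\tag{16}$$

We also have, for $s\le T$,
$$u(s,x)\ge c\sqrt s\,\|x\|\qquad\text{if }x\in O,\ \ell(x)\le0.\tag{17}$$
Indeed, by increasing the long legs we may assume $\ell(x)=0$, so that $u(s,x)\ge E^x\ell(X(s))^+$. When $W(s)/\sqrt s$ lies in a small fixed ball about $2\zeta$, (A3) gives $\ell(X(s))\ge c\sqrt s\|x\|$.

The main estimate says that $u$ varies slowly in time near the exercise region, even close to maturity.

**Lemma A.1.** *There is $\beta\in(0,1/2]$ with the following property. For every $\eta>0$, $x\in O$, $0<s\le T$ and $0\le h\le s/4$,*
$$u(s,x)-u(s-h,x)\le C_\eta\,h\,s^{-\eta}(\epsilon^\beta+\epsilon)\|x\|,\qquad\text{where }\epsilon=\frac{u(s,x)}{s\|x\|}.$$

*Proof.* Put $\Theta(s,x)=u(s,x)-u(s-h,x)\ge0$. Let $\tau$ be the first time $t$ at which $u(s-t,X(t))=0$. By (8), $\Theta(s-t,X(t))$ is a submartingale up to $\tau$, where it vanishes. Hence
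$$\Theta(s,x)\le E^x[\Theta(s-t,X(t));\ \tau>t],\qquad t\le s-h.\tag{18}$$

First let $h\le s/2$. Delaying exercise until maturity shows that
$$\Theta(h,z)\le2\Lambda h\|z\|+E^z\ell(X(h))^--\ell(z)^-.$$
The Gaussian densities satisfy $\varphi_{s-h}(w)\ge(1-h|w|^2/s^2)\varphi_s(w)$. Thus (18) with $t=s-h$ gives
$$\begin{aligned}\Theta(s,x)&\le2\Lambda h\|x\|+E^x\ell(X(s))^--E^x\ell(X(s-h))^-\\&\le2\Lambda h\|x\|+\frac hs\,E^x\Big[\ell(X(s))^-\,\frac{|W(s)|^2}s\Big].\end{aligned}$$
The event $\{|W(s)|^2/s>s^{-\eta}\}$ contributes at most $C_\eta s\|x\|$ to the last expectation. Moreover, $E^x\ell(X(s))^-\le u(s,x)+\Lambda s\|x\|$. Therefore
$$\Theta(s,x)\le C_\eta\,h\,s^{-\eta}\big(\|x\|+u(s,x)/s\big),\qquad h\le s/2.\tag{19}$$
This proves the lemma when $\epsilon$ is bounded away from zero. The case $\epsilon=0$ is trivial.

Now let $\|x\|=1$ and let $\epsilon>0$ be small. By (17), $\ell(x)>0$. By Lemma 4.3 and (16), $u(s',x\circ w)=0$ for all $s'\le s$ and $w\in\gamma\zeta+\Gamma$, where $\gamma=C\sqrt{\epsilon s}$.

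The time at which Brownian motion hits a nonempty open cone has a finite moment of some positive order $\beta'$, see Burkholder [7]. By scaling, $P(\tau>t)\le C(\gamma^2/t)^{\beta'}$.

Take $t=\sqrt\epsilon\,s/2$. The Cauchy–Schwarz inequality and (8) give
$$E^x[\|X(t)\|;\tau>t]\le C\epsilon^{\beta'/4},\qquad E^xu(s-t,X(t))\le\epsilon s+\Lambda t\le C\sqrt\epsilon\,s.$$
Inserting (19) into (18) proves the lemma with $\beta=\min\{\beta'/4,1/2\}$. $\square$

*Proof of Proposition 4.6.* By (17), $\ell(x_n)>0$ for large $n$. By (6), $\kappa_n$ is then comparable to $\delta_n$.

**Compactness.** Apply Lemma A.1 with $\beta\eta$ in place of $\eta$. Since $(\delta_n/s_n^{1+\eta})^\beta\to0$, for each $R$ we obtain
$$0\le U_n(0,w)-U_n(h,w)\le o(1)\big(\|x_n\circ\sqrt{\kappa_n}w\|+U_n(0,w)\big),\tag{20}$$
uniformly in $w\in\mathbb R^d$ and $h\le R$. By (8), $E\,U_n(R,W(R))\le2+CR$. Together with (20), this proves (12).

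By (16), $U_n(0,w)$ is at most a constant times the average of $U_n(0,\cdot)$ over a unit ball in $w-\Gamma$ at a fixed distance from $w$. So (12) implies that the functions $U_n(0,\cdot)$ are locally uniformly bounded. By (17), this also proves the assertion about the sign of $\ell$.

The functions
$$z\mapsto\delta_n^{-1}u\big(s_n,(x_{n,a}(1+\sqrt{\kappa_n}z_a))_a\big)$$
are convex on $\mathbb R^{d+1}$. For bounded $z$, (A4) lets us write the argument as $(1+o(1))\,x_n\circ\sqrt{\kappa_n}w$ with bounded $w$. These functions are therefore locally bounded, and a subsequence converges locally uniformly.

Substitute $z_a=(e^{\sqrt{\kappa_n}\sigma_a\cdot w}-1)/\sqrt{\kappa_n}$, which tends to $\sigma_a\cdot w$, and use (20). It follows that $U_n(h,w)$ converges locally uniformly to a convex function $U(w)\ge0$.

By (16), $U$ is nonincreasing in every direction of $\Gamma$. Pass to the limit in (8), stopped on leaving a ball. With $\nabla^2$ denoting the Laplacian, this gives $\nabla^2U\le2$ in distributions and $\nabla^2U=2$ on $\{U>0\}$. Since $U$ is convex, its Hessian is bounded, so $U$ is $C^1$.

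**Identification of the limit.** If $U\equiv0$, take $\xi=-\infty$. Otherwise let $K=\{U=0\}$. For $w\notin K$, put $t(w)=\sup\{t:U(w+t\zeta)>0\}$.

If $0<t<t(w)$, the ball of radius $ct$ about $w+t\zeta/2$ lies in $(w+\Gamma)\cap(w+t\zeta-\Gamma)$. Hence $0<U\le U(w)$ on this ball, and $\nabla^2U=2$ implies $U(w)\ge ct^2$. So $t(w)$ is finite and $K$ is nonempty. By convexity, the function $g=-\zeta\cdot\nabla U\ge0$ satisfies
$$g(w)\ge U(w)/t(w)\ge c\,t(w)\ge c\operatorname{dist}(w,K).\tag{21}$$
It is harmonic outside $K$.

The closed convex set $K$ contains a translate of $\Gamma$. Suppose it is not a half-space. Then it lies in a wedge of angle less than $\pi$. Take polar coordinates $(r,\phi)$ about the edge of the wedge, with $\phi=0$ opposite to its bisector. For some $\omega<1$ close to $1$, (21) gives $g\ge cr$ on the sector $|\phi|\le\pi/(2\omega)$.

For any $M>0$, we then have $g\ge Mr^\omega\cos(\omega\phi)$ on the sides of the sector and for all large $r$. The difference of these two functions is harmonic, and it is bounded below where $r$ is bounded. By the maximum principle, the inequality holds throughout the sector. This is impossible for arbitrarily large $M$.

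Thus $K$ is a half-space. The function $U-\operatorname{dist}(\cdot,K)^2$ is $C^1$, harmonic outside $K$ and zero on $K$. It is therefore harmonic on $\mathbb R^d$ and vanishes identically. Hence $U(w)=((\xi+\nu\cdot w)^+)^2$. $\square$
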